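# Minimax Estimation Without Mixing in Slightly Misspecified Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite likelihood gives up accuracy in order to avoid the partition function. We show that this sacrifice becomes unnecessary once the model is trusted only approximately. Suppose that the block conditionals of a finite exponential family are correct up to an average Kullback–Leibler divergence $\varepsilon^2/2$, with $\varepsilon$ known. Suppose also that the sample size and $\varepsilon^{-2}$ both dominate a fixed polynomial in the number of parameters and a condition number. We determine the local asymptotic minimax error, over all estimators, for any linear functional of the parameter. We attain it with $O(\varepsilon^{-2})$ Gibbs updates in total and polynomial overhead. The constant is sharp for confidence bounds, and within a factor arbitrarily close to $1.25$ for squared error. No mixing assumption is made, and the result covers Boltzmann machines of logarithmic width on arbitrary graphs.

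The error is governed by one matrix, built from the resolvent of the Gibbs sampler. For correctly specified models, the same matrix gives within a factor of two the best accuracy obtainable from a given number of Gibbs updates at typical states. We also show that order $\varepsilon^{-2}$ black-box evaluations of the density are necessary in the worst case.

## 1 Introduction

The benchmark for parametric estimation is the maximum likelihood estimator (mle). Let $X^{(1)},\dots,X^{(n)}$ be iid $m$-dimensional vectors, modeled by the exponential family
$$p_\theta(x)=h(x)\,e^{\theta\cdot T(x)}/Z(\theta),\qquad \theta\in\mathbb R^r. \tag{1}$$
If the model is correct, the mle is asymptotically normal with variance $(nI(\theta))^{-1}$, where $I(\theta)=\operatorname{Cov}_\theta T$, and no regular estimator does better. For Markov random fields, however, solving the likelihood equations is intractable in general [5, 20].

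Composite likelihoods replace $p_\theta$ by conditional distributions in which $Z(\theta)$ cancels. Dillon and Lebanon [7] select these components at random, which yields a continuum of estimators with different costs and variances. They also find that the cheaper estimators are sometimes more accurate, and they attribute this to robustness. Their work raises two questions. What accuracy can a given amount of computation buy, if we are not confined to one family of estimators? And how much computation is worth buying when the model is inexact?

In this paper we answer the second question over all estimators and the first in an oracle model. Both answers are given by the matrix
$$J_t=\mathbb E\big[\,T\;tL(1+tL)^{-1}T^\top\big],$$
where $1-L$ is the transition operator of the Gibbs sampler. It retains the part of the Fisher information carried by modes that relax within about $t$ updates.

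The results are asymptotic, but the model may grow with $n$. They require that $\min(n,\varepsilon^{-2})$ dominate $(\kappa r)^{3/2}$, where $\kappa$ is a condition number of the composite likelihood.

- **The robustness bound.** If the conditionals may be wrong by an average divergence $\varepsilon^2/2$, the role of the Fisher information passes to $J_t$ with $t=1/(n\varepsilon^2)$. This holds even for estimators with unlimited computation.
- **Its attainment.** An estimator using $O(\varepsilon^{-2})$ Gibbs updates attains the bound, however slowly the sampler mixes (Theorem 1).
- **The computation bound.** If the model is correct but is accessed through $W$ Gibbs updates at typical states, the role of the Fisher information passes to $J_{W/n}$ (Proposition 5).

A budget of $W$ updates and a misspecification of size $\varepsilon=W^{-1/2}$ therefore cost the same information. For Boltzmann machines of width $O(\log m)$, with $n$ and $\varepsilon^{-2}$ any sufficiently large polynomials in $m$, minimax estimation takes polynomial time.

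## 2 Related Work

Pseudo likelihood and composite likelihood are due to Besag [3] and Lindsay [18]. Their variances, with and without misspecification, are studied in [7, 17]. Koehler, Heckett and Risteski [16] and Qin and Risteski [21] relate the efficiency of such local losses to the mixing of a Markov chain. Jayakumar et al. [15] show that pseudo likelihood can learn from metastable samples, a notion also studied in [19]. These papers analyze particular estimators.

Our estimator is a form of contrastive divergence [12], whose connection with composite likelihood appears in [2]. Its logistic interpretation comes from [6, 24]. Glaser, Huang and Gretton [11] bring contrastive divergence within a factor of four of the Cramér–Rao bound, assuming a correct model, a restricted spectral gap, and chains long enough to mix. We make none of these assumptions.

The statistical method comes from the theory of shrinking neighborhoods [22]. We use Huber's criterion for confidence limits [14] and Donoho's hardest one-dimensional subproblems [8]. Closest to our work are Armstrong and Kolesár [1] and Bonhomme and Weidner [4], who show that optimal influence functions under quadratic misspecification constraints solve ridge problems. Here that ridge problem has one unknown for every configuration $x$, and its coefficients depend on the unknown data distribution. What we add is that its solution can be simulated at a cost depending only on $\varepsilon$, that this preserves the sharp constant in growing dimension, and that the same solution gives a lower bound on computation.

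## 3 Composite Likelihood Along Random Paths

Let $\mathcal X$ be the finite set on which $h>0$, and scale $T$ so that $\|T(x)-T(y)\|\le1$ on $\mathcal X$. Fix blocks $A_1,\dots,A_k\subset\{1,\dots,m\}$ with complements $B_j$, and selection probabilities $\lambda_j$ that sum to one. A *Gibbs update* for a distribution $q$ draws $j\sim\lambda$ and redraws $x_{A_j}$ from $q(\cdot\mid x_{B_j})$. The blocks need not cover all coordinates, so conditional random fields are included.

**Definition 1.** The composite divergence and the associated neighborhood of the model are
$$D_\lambda(P\|q)=\sum_j\lambda_j\,\mathbb E_P\,\mathrm{KL}\big(P(\cdot\mid X_{B_j})\,\|\,q(\cdot\mid X_{B_j})\big),\qquad \mathcal N_\varepsilon=\{(P,\theta):D_\lambda(P\|p_\theta)\le\varepsilon^2/2\}.$$

Up to sign, $D_\lambda$ is the criterion of [7, Section 5] with unit weights. We observe samples from $P$ and wish to estimate $\theta$, knowing only that $(P,\theta)\in\mathcal N_\varepsilon$.

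The neighborhood allows weak unmodeled interactions. It also contains laws far from $p_\theta$. For example, conditioning $p_\theta$ on a set that the sampler cannot leave gives $D_\lambda=0$. The mle is then inconsistent whenever the conditioning changes the mean of $T$.

**Definition 2.** On $L^2(P)$, with norm $\|\cdot\|_P$, let
$$L_Pg=g-\sum_j\lambda_j\mathbb E_P[g\mid X_{B_j}],\qquad \mathcal E_P(g)=\langle g,L_Pg\rangle_P=\sum_j\lambda_j\mathbb E_P\operatorname{Var}_P(g\mid X_{B_j}).$$
The composite information $H(P)$ and the *information at time $t>0$*, $J_t(P)$, are defined by
$$u^\top Hu=\mathcal E_P(u\cdot T),\qquad u^\top J_tu=\min_g\big\{\|u\cdot T-g\|_P^2+t\,\mathcal E_P(g)\big\}. \tag{2}$$

The minimizer is $g=(1+tL_P)^{-1}(u\cdot T)$, which gives the formula in the introduction. With $\tau=t/(1+t)$,
$$(1+tL_P)^{-1}=\sum_{i\ge0}(1-\tau)\tau^i(1-L_P)^i .$$
The resolvent is thus the Markov operator that applies a geometric number of Gibbs updates, with mean $t$. Since $0\preceq L_P\preceq1$, we have for $a>0$
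$$\tau H\preceq J_t\preceq tH,\qquad \min(1,a)J_t\preceq J_{at}\preceq\max(1,a)J_t. \tag{3}$$

**Definition 3.** Let $\tilde\theta$ be a pilot estimate. From each $X^{(i)}$ run $N$ independent Gibbs chains for $p_{\tilde\theta}$, each of geometric length with mean $t$, ending at $Y^{(i,1)},\dots,Y^{(i,N)}$. Put $\Delta_{il}=T(X^{(i)})-T(Y^{(i,l)})$ and
$$\bar\Delta=\frac1{nN}\sum_{i,l}\Delta_{il},\qquad \hat J=\frac1{2nN}\sum_{i,l}\Delta_{il}\Delta_{il}^\top,\qquad \hat\theta_t=\tilde\theta+\hat J^{-1}\bar\Delta .$$
If $\hat J$ is singular, set $\hat\theta_t=\tilde\theta$.

The expected number of updates is $Nnt$. Under $p_\theta$, the probability that $X$ rather than $Y$ is the observation, given the unordered pair, is the logistic function of $(\theta-\tilde\theta)\cdot\Delta$. So $\hat\theta_t$ is one Newton step for a composite likelihood with random components. For $t\ll1$, a chain makes one update with probability about $t$ and otherwise almost always makes none, much as in the stochastic selection of [7].

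Throughout we write
$$t_\varepsilon=\frac1{n\varepsilon^2},\qquad n_*=\frac{nt_\varepsilon}{1+t_\varepsilon}=\Big(\frac1n+\varepsilon^2\Big)^{-1}.$$
Limits are taken as $n\to\infty$. The model, its dimensions, the blocks, $P$, $\theta$ and $\varepsilon$ may all depend on $n$. Statements proved along every such sequence hold uniformly.

**Assumption A.** $(P,\theta)\in\mathcal N_\varepsilon$, $\;H(P)\succeq\kappa^{-1}I_r$, and $(\kappa r)^{3/2}=o(n_*)$.

We set $\eta^2=(\kappa r)^{1/2}n_*^{-2/3}$ and $n_0=\lceil(\kappa rn_*)^{1/2}/\eta\rceil$. Since $\operatorname{tr}H\le1$, we have $r\le\kappa$. Assumption A therefore gives
$$\kappa r/n_*=o(\eta^2),\quad \eta^6n_*\to0,\quad \eta^2r\to0,\quad \kappa r/\eta^2=o(n_0),\quad n_0=o(n_*). \tag{4}$$

### 3.1 Boltzmann Machine Example

Let $p_\theta(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j)$ on $\{0,1\}^m$, with single-site blocks chosen uniformly. Its width is $w=\max_i\sum_j|\theta_{ij}|$. To meet our normalization, take $T=(x_ix_j/\sqrt r)_{i<j}$ and rescale the parameter accordingly.

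**Proposition 1.** If $e^{4w}m^9=o(n_*)$, then every $(P,\theta)\in\mathcal N_\varepsilon$ with $\theta$ of width at most $w$ satisfies Assumption A, with $\kappa=32e^{2w}m^2r$.

The graph and the signs of the interactions are unrestricted, and the mixing time may be exponential in $m$. We have not optimized the exponent.

## 4 Consistency and Asymptotic Distribution of $\hat\theta_t$

Proofs are in Appendix A. As the pilot we use the stochastic composite likelihood of [7] with multinomial selection. Set aside $n_0$ samples, draw one index $j_i\sim\lambda$ for each, and let
$$\mathrm{scl}(\vartheta)=\frac1{n_0}\sum_{i\le n_0}\log p_\vartheta\big(X^{(i)}_{A_{j_i}}\mid X^{(i)}_{B_{j_i}}\big).$$

**Proposition 2.** Under Assumption A, with probability tending to one, every $\tilde\theta$ with $\mathrm{scl}(\tilde\theta)\ge\mathrm{scl}(\theta)-1/n_*$ satisfies $\|\tilde\theta-\theta\|\le\eta$.

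It therefore suffices to maximize approximately a concave function with $o(\varepsilon^{-2})$ terms. For Boltzmann machines with a known bound on the width, this takes polynomial time. Setting aside $o(n)$ samples changes none of our limits, so we continue to write $n$ for the number remaining.

Fix a nonzero $c\in\mathbb R^r$, and consider estimating $c\cdot\theta$. Let $v_t=J_t^{-1}c$ and $g_t=(1+tL_P)^{-1}(v_t\cdot T)$, and put
$$\sigma_t=\|v_t\cdot T-g_t\|_P,\qquad b_t=t\,\mathcal E_P(g_t)^{1/2},\qquad\text{so that}\qquad c^\top J_t^{-1}c=\sigma_t^2+b_t^2/t .$$
Our unit of error is $\rho$, where
$$\rho^2=\frac{c^\top J_{t_\varepsilon}^{-1}c}{n}=\frac{\sigma_{t_\varepsilon}^2}{n}+\varepsilon^2b_{t_\varepsilon}^2. \tag{5}$$

**Proposition 3.** Let Assumption A hold, fix $a>0$ and $N\ge1$, and let $t=at_\varepsilon$. For any nonrandom pilot with $\|\tilde\theta-\theta\|\le\eta$, the law of $c\cdot(\hat\theta_t-\theta)$ is within $o(1)$ in Kolmogorov distance of a normal law with mean $\beta$ and variance $s^2$, where
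$$|\beta|\le\varepsilon b_t,\qquad s^2=\frac1n\Big(\sigma_t^2+\frac{2c^\top J_t^{-1}c-\sigma_t^2}{N}\Big).$$
If $P=p_\theta$, we may take $\beta=0$.

The pilot of Proposition 2 is independent of the remaining data, so this result applies conditionally on it.

For a fixed correct model, $\sigma_t^2$ tends as $t\to0$ to the sandwich variance of the composite likelihood with weights $\lambda_j$. If the sampler is irreducible, it tends as $t\to\infty$ to the Cramér–Rao bound $c^\top I(\theta)^{-1}c$.

## 5 Robustness and Optimality of $\hat\theta_t$

Longer chains lower the variance and raise the sensitivity to misspecification. The two effects balance at the same chain length in every model.

**Proposition 4.** Let $H(P)\succ0$. Then $\sigma_t$ is nonincreasing and $b_t$ is nondecreasing in $t$. The error $\sigma_t^2/n+\varepsilon^2b_t^2$ is nonincreasing for $t\le t_\varepsilon$ and nondecreasing for $t\ge t_\varepsilon$.

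Beyond $t_\varepsilon$, shortening the chains saves computation and can only improve this worst-case error. This is a precise form of the link between cost and robustness suggested in [7].

We now compare $\hat\theta_t$ with arbitrary estimators on the local class
$$\mathcal U=\{(P',\theta')\in\mathcal N_\varepsilon:\ e^{-\eta}P\le P'\le e^{\eta}P,\ \|\theta'-\theta\|\le\eta\}.$$
Let $\Phi$ be the standard normal distribution function. For $z>0$ put
$$\omega_z(t)=z\sigma_t/\sqrt n+\varepsilon b_t,\qquad \omega_z^*=\inf_{t>0}\omega_z(t).$$
The *risk* of an estimator $S$ on $\mathcal U$ is
$$\lim_{K\to\infty}\ \lim_{n\to\infty}\ \sup_{\mathcal U}\ \mathbb E\min\{K,(S-c\cdot\theta')^2/\rho^2\}.$$
The inner limit is a limsup in upper bounds and a liminf in lower bounds. Both $\rho$ and $\omega_z^*$ are computed at the center $P$.

**Theorem 1.** Let Assumption A hold, and fix $z>0$ and $\delta\in(0,1)$.

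(a) There is an estimator $S$, depending only on the model and on $c,\varepsilon,\kappa,z,\delta$, that performs $O_{z,\delta}(\varepsilon^{-2})$ Gibbs updates in expectation and satisfies
$$\limsup_n\ \max_\pm\ \sup_{\mathcal U}\ \Pr\big(\pm(S-c\cdot\theta')\ge(1+\delta)\omega_z^*\big)\le\Phi(-z).$$

(b) If $D_\lambda(P\|p_\theta)=o(\varepsilon^2)$, then every estimator $S$ satisfies
$$\liminf_n\ \max_\pm\ \sup_{\mathcal U}\ \Pr\big(\pm(S-c\cdot\theta')\ge(1-\delta)\omega_z^*\big)\ge\Phi(-(1-\delta)z)>\Phi(-z).$$

(c) The estimator $\hat\theta_{t_\varepsilon}$ performs $N\varepsilon^{-2}$ updates in expectation, and $c\cdot\hat\theta_{t_\varepsilon}$ has risk at most $1+2/N$ for every $c$. If $D_\lambda(P\|p_\theta)=o(\varepsilon^2)$, every estimator has risk at least $4/5$.

The lower bounds allow unlimited computation and knowledge of the center. They apply in particular at $P=p_\theta$. The upper bounds apply at every $P$ satisfying Assumption A, even if $P$ is nearly singular with respect to $p_\theta$. The estimator in (a) is $c\cdot\hat\theta_t$, with $t$ chosen as in Section 7.

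## 6 Computational Lower Bounds for Markov Random Fields

We first give a bound for each individual model, under a restriction on how the model is accessed.

**Definition 4.** Fix a reference parameter $\theta_0$. On the problem $(h',\theta')$, a *Gibbs-oracle estimator* receives $n$ samples from $p'\propto h'e^{\theta'\cdot T}$. Its only other access to $h'$ is through adaptive calls $(j,x)$, each of which redraws block $A_j$ of $x$ under the law proportional to $h'e^{\theta_0\cdot T}$. It has *work $W$* on this problem if the expected number of calls with argument $(j,x)$ is at most $W\lambda_jp'(x)$ for all $j$ and $x$.

This covers chains started at the data, under any schedule. It excludes algorithms that steer their calls toward rare states.

**Proposition 5.** Put $\varepsilon=W^{-1/2}$, and let Assumption A hold at $(p_{\theta_0},\theta_0)$, so that $\rho^2=c^\top J_{W/n}^{-1}c/n$. Let $\mathcal V$ be the set of problems with $|\log(h'/h)|\le\eta$ and $\|\theta'-\theta_0\|\le\eta$.

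(a) Every Gibbs-oracle estimator with work $(1+o(1))W$ throughout $\mathcal V$ has risk at least $1$ on $\mathcal V$.

(b) The estimator $\hat\theta_{W/n}$ with $N=1$ and pilot $\theta_0$ has work $(1+o(1))W$ and risk $2$ on $\mathcal V$.

(c) Let $P$ be any law on $\mathcal X$, and let $\|\theta-\theta_0\|\le\eta$. Suppose that a Gibbs-oracle estimator has work $W$ on the problem $(Pe^{-\theta\cdot T},\theta)$, for which $P$ is exact. Giving it the oracle of $h$ instead changes the law of its output by a KL divergence of at most $e^{2\eta}W\,D_\lambda(P\|p_\theta)$.

Part (c) says that every cheap estimator of this kind is robust. Theorem 1 supplies the converse: optimal robust accuracy can be reached cheaply.

Our second bound allows arbitrary adaptive evaluations of $h$, and holds for a worst-case model.

**Proposition 6.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\ell=\max(2,t_\varepsilon)$, $W\ge\ell$ and $2^d\ge C_0n^2\ell$. Let $S$ be any estimator that accesses $h$ only by evaluating it at no more than $W$ points. Then there is a model on a subset of $\{0,1\}^{d+1}$, with single-site blocks, $r=1$, $\theta\in[0,1]$ and $H(p_\theta)\ge c_0/\ell$, such that for $P=p_\theta$ and $c=1$,
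$$\Pr\Big((S-\theta)^2\ge\frac{c_0\,\rho^2}{\varepsilon^2W}\Big)\ge\frac14 .$$

Error $O(\rho)$ therefore requires $W=\Omega(\varepsilon^{-2})$. These models satisfy Assumption A when $\varepsilon\to0$ and $\varepsilon^{-2}=o(n^{5/3})$. Pseudo likelihood uses only $n(d+2)$ evaluations, so its squared error can exceed $\rho^2$ by a factor of order $t_\varepsilon/d$.

## 7 Automatic Selection of $t$

For squared error, the choice $t=t_\varepsilon$ needs no tuning. The sharp confidence bound requires minimizing $\omega_z(t)$, which depends on $P$.

Set aside a further $n'=\lceil nn_0/n_*\rceil=o(n)$ samples. For each $t$ in a finite grid, run two chains from each of these samples and form $\hat J$ as in Definition 3. Then put
$$\hat v=\hat J^{-1}c,\qquad \hat\sigma^2=\Big(\frac1{n'}\sum_i(\hat v\cdot\Delta_{i1})(\hat v\cdot\Delta_{i2})\Big)_+,\qquad \hat b^2=t\,(c\cdot\hat v-\hat\sigma^2)_+ .$$
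Let $\hat t$ minimize $z\hat\sigma/\sqrt n+\varepsilon\hat b$ over the grid.

**Proposition 7.** For $z,\delta>0$ there is a finite set $\mathcal A\subset(0,\infty)$, depending only on $z$ and $\delta$, with the following property. Under Assumption A, the rule with grid $t_\varepsilon\mathcal A$ uses $o(\varepsilon^{-2})$ updates in expectation, and $\omega_z(\hat t)\le(1+\delta/2)\omega_z^*$ with probability tending to one.

## 8 Discussion

The information that a Gibbs sampler is slow to extract lies in functions that are nearly constant along its moves. Tilting a distribution by such a function barely changes its conditionals. A slight doubt about the conditionals therefore makes this same information unusable, and the remainder can be extracted without waiting for the sampler to mix.

The results have limits. They assume a known $\varepsilon$ and the polynomial regime of Assumption A. They concern linear functionals of the parameter, whereas the experiments in [7] measure held-out likelihood. The lower bounds on computation are oracle bounds, and they do not rule out faster algorithms for explicitly given models with special structure.

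## A Proofs

We write $\mu F$ for $\int F\,d\mu$, and $\operatorname{osc}g$ for $\max g-\min g$. The *laws associated with $(P,q)$* are
$$\mu(j,x)=\lambda_jP(x),\qquad \nu(j,x)=\lambda_jP(x_{B_j})\,q(x_{A_j}\mid x_{B_j}).$$
They satisfy $\mathrm{KL}(\mu\|\nu)=D_\lambda(P\|q)$. We begin with three lemmas, the first of which is a standard change of measure inequality.

**Lemma 1.** For probability measures $\mu,\nu$ with $\mathrm{KL}(\mu\|\nu)\le K$, and $|F|\le b$,
$$|\mu F-\nu F|\le\sqrt{2K\min(\mu F^2,\nu F^2)}+4bK .$$

*Proof.* For $0<s<3/b$, the variational formula for KL gives
$$s(\mu F-\nu F)\le K+\nu(e^{sF}-1-sF)\le K+\frac{s^2\nu F^2}{2(1-sb/3)}.$$
Optimizing over $s$, and repeating with $-F$, we get $|\mu F-\nu F|\le\sqrt{2K\nu F^2}+bK/3$. Applied to $F^2$, this gives $\nu F^2\le\mu F^2+b\sqrt{2K\nu F^2}+b^2K/3$. Hence $\sqrt{\nu F^2}\le\sqrt{\mu F^2}+2b\sqrt K$. Substituting proves the version with $\mu F^2$. ∎

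**Lemma 2.** Let $0<\xi\le1$.

(a) Suppose $H(P)\succ0$, $e^{-\xi}P\le P'\le e^\xi P$ and $e^{-\xi}\le t'/t\le e^\xi$. Then $\mathcal E_{P'}$ is within a factor $e^\xi$ of $\mathcal E_P$, and $J_{t'}(P')$ is within a factor $e^{2\xi}$ of $J_t(P)$. Passing from $(P,t)$ to $(P',t')$ changes $\sigma_t$ and $b_t/\sqrt t$ by $O(\sqrt\xi)\,(c^\top J_t(P)^{-1}c)^{1/2}$.

(b) If $P'\propto Pe^f$ and $q'\propto qe^f$, then $D_\lambda(P'\|q')\le e^{\operatorname{osc}f}D_\lambda(P\|q)$.

(c) Suppose $\|u\|\le\xi$, $\operatorname{osc}g\le\xi$ and $P'\propto Pe^{u\cdot T-g}$. With $D=D_\lambda(P\|p_\theta)$,
$$D_\lambda(P'\|p_{\theta+u})\le\big(\tfrac12+O(\xi)\big)\mathcal E_P(g)+O\big(\sqrt{D\,\mathcal E_P(g)}+D\big).$$

*Proof.* The comparisons in (a) and (b) follow the method of Holley and Stroock [13].

(a) We have $\mathbb E_P\operatorname{Var}_P(g\mid X_B)=\min_f\mathbb E_P(g-f(X_B))^2$. Together with (2), this gives the first two claims.

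Let $\Psi(u,g)=\|u\cdot T-g\|_P^2+t\mathcal E_P(g)$. The pair $y=(v_t,g_t)$ minimizes $\Psi(u,g)-2c\cdot u$, and $\Psi(y)=c\cdot v_t$. If $y'=(v',g')$ is the minimizer for $(P',t')$, then
$$\Psi(y'-y)=\Psi(y')-2c\cdot v'+c\cdot v_t\le(e^{2\xi}-2)\,c\cdot v'+c\cdot v_t=O(\xi)\,c\cdot v_t .$$
Each of the two terms of $\Psi$ is a squared seminorm, so the triangle inequality gives the last claim.

(b) The $j$th divergence in $D_\lambda(P\|q)$ equals
$$\min_{\alpha\ge0}\ \sum_x\Big[P(x)\log\frac{P(x)}{\alpha(x_{B_j})q(x)}-P(x)+\alpha(x_{B_j})q(x)\Big], \tag{6}$$
whether or not $q$ is normalized. Every summand is nonnegative. Multiplying $P$ and $q$ by $e^f/\mathbb E_Pe^f$ multiplies each summand by at most $e^{\operatorname{osc}f}$.

(c) By (b), the left side is at most $e^{2\xi}D_\lambda(P\|p_\theta e^g)$. Let $\mu,\nu$ be associated with $(P,p_\theta)$, and put $\gamma(j,x)=g(x)-\mathbb E_P[g\mid x_{B_j}]$. Then $\mu\gamma=0$, $\mu\gamma^2=\mathcal E_P(g)$ and $|\gamma|\le\xi$. Choosing
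$$\alpha=\frac{P(x_{B_j})}{p_\theta(x_{B_j})}\,e^{-\mathbb E_P[g\mid x_{B_j}]}$$
in (6) gives $D_\lambda(P\|p_\theta e^g)\le D+\nu(e^\gamma-1)$. Now $\mu(e^\gamma-1)\le\frac12e^\xi\mathcal E_P(g)$ and $\mu(e^\gamma-1)^2\le e^{2\xi}\mathcal E_P(g)$. Lemma 1 completes the proof. ∎

**Lemma 3.** Let $H(P)\succ0$. For all $u$, $g$ and $t>0$,
$$c\cdot u\le\sigma_t\|u\cdot T-g\|_P+b_t\,\mathcal E_P(g)^{1/2}. \tag{7}$$
Moreover,
$$\omega_z^*=\max\{c\cdot u:\ n\|u\cdot T-g\|_P^2\le z^2,\ \mathcal E_P(g)\le\varepsilon^2\}. \tag{8}$$
The maximum is attained at a multiple of some $(v_t,g_t)$, with equality in both constraints.

*Proof.* Put $\psi=v_t\cdot T-g_t=tL_Pg_t$. Then $\mathbb E_P[\psi T]=J_tv_t=c$, so
$$c\cdot u=\langle\psi,u\cdot T-g\rangle_P+t\langle L_Pg_t,g\rangle_P .$$
Cauchy–Schwarz gives (7). It follows that the maximum in (8) is at most $\omega_z^*$.

Since $c\ne0$, both $\sigma_t$ and $b_t$ are positive. The ratio $\sigma_t^2/b_t^2=\|L_Pg_t\|_P^2/\langle g_t,L_Pg_t\rangle_P$ lies between the smallest positive eigenvalue of $L_P$ and $1$. By continuity, $t\sigma_t/b_t$ takes every positive value. Choose $t$ so that $\varepsilon t/b_t=z/(\sqrt n\sigma_t)$, and multiply $(v_t,g_t)$ by this number. Both constraints then hold with equality, and $c\cdot u=\omega_z(t)\ge\omega_z^*$. ∎

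### Proof of Proposition 1

Put $\alpha=e^{-w}/4$, so that $\operatorname{Var}_\theta(X_i\mid X_{-i})\ge\alpha$. Each site has expected conditional divergence at most $m\varepsilon^2/2$. By Pinsker's inequality, for large $n$,
$$\mathbb E_P\big|\operatorname{Var}_P(X_i\mid X_{-i})-\operatorname{Var}_\theta(X_i\mid X_{-i})\big|\le\varepsilon\sqrt m/2\le\alpha^2/(4m^2).$$
For a unit vector $u$, let $f_i(x)=\sum_{j\ne i}u_{ij}x_j$. Then $\sum_i\max f_i^2\le2m$. Conditioning on $X_{-j}$ shows that $\mathbb E_Pf_i^2\ge\alpha u_{ij}^2/2$ for each $j$, so $\sum_i\mathbb E_Pf_i^2\ge\alpha/m$. Therefore
$$mr\,u^\top Hu=\sum_i\mathbb E_P\big[\operatorname{Var}_P(X_i\mid X_{-i})f_i^2\big]\ge\frac{\alpha^2}m-\frac{\alpha^2}{2m}=\frac{\alpha^2}{2m}.$$
This gives the stated $\kappa$, and $(\kappa r)^{3/2}=O(e^{3w}m^9)=o(n_*)$. ∎

### Proof of Proposition 2

Let $\mu,\nu$ be associated with $(P,p_\theta)$. Put $U(j,x)=T(x)-\mathbb E_\theta[T\mid x_{B_j}]$ and $\Gamma=\nu(UU^\top)$. Then $\|U\|\le1$, $\nu U=0$ and $\mu(UU^\top)\succeq H(P)$.

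Since $\kappa\varepsilon^2\to0$, Lemma 1 applied to $(u\cdot U)^2$ gives $u^\top\Gamma u=(1+o(1))\mu(u\cdot U)^2$ uniformly in $u$. In particular $\Gamma\succeq I_r/(2\kappa)$ eventually. Applied to $u\cdot U$, the lemma gives $|\mu(u\cdot U)|\le2\varepsilon(u^\top\Gamma u)^{1/2}$. The gradient of $\mathrm{scl}$ at $\theta$ is an average of $n_0$ copies of $U$, so by (4),
$$\mathbb E\|\Gamma^{-1/2}\nabla\mathrm{scl}(\theta)\|^2=O(r/n_0+\varepsilon^2)=o(\eta^2/\kappa).$$

The negative Hessian at $\theta$ is an average of independent matrices between $0$ and $I_r$, with mean $\Gamma$. After conjugation by $\Gamma^{-1/2}$, its expected squared Frobenius deviation is at most $2\kappa r/n_0\to0$. Moving the parameter by at most $\eta$ changes conditional variances by a factor of at most $e^\eta$. Hence, with probability tending to one, the negative Hessian is at least $\Gamma/3$ throughout the $\eta$-ball.

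Taylor's theorem now gives, with probability tending to one and for all $\|u\|=\eta$,
$$\mathrm{scl}(\theta+u)-\mathrm{scl}(\theta)\le-u^\top\Gamma u/12\le-\eta^2/(24\kappa).$$
By concavity, the last bound extends to $\|u\|\ge\eta$. Since $1/n_*=o(\eta^2/\kappa)$, the claim follows. ∎

### Proof of Proposition 3

Put $\zeta=\theta-\tilde\theta$, $q=p_{\tilde\theta}$ and $Q\propto Pe^{-\zeta\cdot T}$. Then $P=\varphi Q$, where $\varphi\propto e^{\zeta\cdot T}$ and $e^{-\eta}\le\varphi\le e^\eta$. Lemma 2(b) gives
$$D_\lambda(Q\|q)\le e^\eta\varepsilon^2/2 .$$
By (3), $s$ is of order $\rho$. By Lemma 2(a), we may therefore compute $\sigma_t$, $b_t$ and $J=J_t$ at $Q$ instead of $P$.

Let $R$ and $R^*$ be the resolvent kernels at time $t$ for $q$ and $Q$. Define
$$\pi(x,y)=Q(x)R(x,y),\qquad \pi^*(x,y)=Q(x)R^*(x,y),\qquad \Delta=T(x)-T(y).$$
The law $\pi^*$ is exchangeable. The sampler for $Q$ is stationary when started from $Q$, so each update adds exactly $D_\lambda(Q\|q)$ to the divergence between the two path laws. The mean number of updates is $t$, whence
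$$\mathrm{KL}(\pi^*\|\pi)\le tD_\lambda(Q\|q)=O(1/n). \tag{9}$$
This bound takes the place of a mixing assumption.

Fix $u$ with $u^\top Ju=1$. All estimates below are uniform in $u$. Since $n\tau\asymp n_*$, (3) and (4) give
$$\|u\|^2/n=O(\kappa/n_*)=o(\eta^2). \tag{10}$$
Let $f$ be $u\cdot T$, shifted so that $|f|\le\|u\|$. Put $g=Rf$, $\psi=f-g=tL_qg$, and $s_u=\|f-R^*f\|_Q$. By (2), $s_u\le1$.

*Step 1: second moments.* We have $\pi^*[f(x)\,u\cdot\Delta]=u^\top Ju=1$, and by exchangeability $\pi^*(u\cdot\Delta)^2=2$. Lemma 1, (9) and (10) transfer these identities to $\pi$. Pinsker's inequality also gives $\|Rf-R^*f\|_Q^2\le\|u\|^2\,\mathrm{KL}(\pi^*\|\pi)=o(1)$. Thus
$$\pi(u\cdot\Delta)^2=2+o(\eta),\qquad \mathbb E_Q[f\psi]=1+o(1),\qquad \mathbb E_Q\psi^2=s_u^2+o(1). \tag{11}$$

*Step 2: bias due to misspecification.* Let $\mu,\nu$ be associated with $(Q,q)$. Put $U(j,x)=g(x)-\mathbb E_q[g\mid x_{B_j}]$ and $V=t\,\nu U^2$. Then $|g|,|U|\le\|u\|$, and
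$$\nu U=0,\qquad t\,\nu(gU)=V,\qquad t\,\mu U=\mathbb E_Q\psi,\qquad t\,\mu(gU)=\mathbb E_Q[g\psi].$$
Lemma 1 applied to $gU$ gives
$$|\mathbb E_Q[g\psi]-V|=O\big(\|u\|\sqrt{V/n}+\|u\|^2/n\big)=o(1+\sqrt V).$$
By (11), $\mathbb E_Q[g\psi]=1-s_u^2+o(1)$. Hence $V=1-s_u^2+o(1)$. Applying Lemma 1 to $U$, and using $t\varepsilon^2=a/n$, we obtain
$$|\mathbb E_Q\psi|\le e^{\eta/2}\varepsilon\sqrt{tV}+O(\|u\|/n)=\varepsilon\sqrt{t(1-s_u^2)}+o(n^{-1/2}). \tag{12}$$
If $P=p_\theta$, then $Q=q$ and $\mathbb E_Q\psi=0$.

*Step 3: bias due to the pilot.* Put $G=\bar\Delta-\hat J\zeta$, so that $\hat\theta_t-\theta=\hat J^{-1}G$. The variable $u\cdot G$ is the average over all chains of
$$F=(u\cdot\Delta)(1-d/2),\qquad d=\zeta\cdot\Delta,\quad|d|\le\eta .$$
Its mean is $\pi(\varphi F)$, with $\varphi$ evaluated at $x$. Write $\varphi F=u\cdot\Delta+F_1$, where $|F_1|=O(\eta)|u\cdot\Delta|$. Lemma 1 gives $\pi F_1=\pi^*F_1+o(n^{-1/2})$. By exchangeability and the identity $\varphi(x)=e^d\varphi(y)$,
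$$\pi^*F_1=\pi^*(\varphi F)=\tfrac12\,\pi^*\Big[(u\cdot\Delta)\,\varphi(y)\big\{e^d(1-d/2)-(1+d/2)\big\}\Big].$$
The expression in braces is $O(|d|^3)$. Also $\Delta=0$ with probability at least $1-\tau$, so $\pi^*|u\cdot\Delta|\le\sqrt{2\tau}$. By (4), $\pi^*F_1=O(\eta^3\sqrt\tau)=o(n^{-1/2})$. Therefore
$$\mathbb E[u\cdot G]=\mathbb E_Q\psi+o(n^{-1/2}). \tag{13}$$

*Step 4: fluctuations.* The variable $u\cdot G$ is an average of $n$ iid terms, one for each sample. By (10), they are bounded by $2\|u\|=o(\sqrt n)$. The $N$ chains from a sample are conditionally independent, and $F-u\cdot\Delta$ has $L^2$ norm $O(\eta)$. By (11)–(13), each term has variance
$$s_u^2+(2-s_u^2)/N+o(1).$$
This is bounded away from zero, so Lindeberg's theorem applies. Summing second moments over a $J$-orthonormal basis also gives $\mathbb E\|J^{-1/2}G\|^2=O(r/n)$.

*Step 5: the estimated matrix.* Let $M=J^{-1/2}\hat JJ^{-1/2}$. By (11), $\|\mathbb EM-I_r\|=O(\eta)$. Moreover,
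$$\mathbb E\|M-\mathbb EM\|_F^2\le\frac{\|J^{-1}\|}{n}\,\mathbb E\|J^{-1/2}\Delta\|^2=O\Big(\frac{\kappa r}{n\tau}\Big)=o(\eta^2). \tag{14}$$
So $\hat J$ is invertible with probability tending to one, and $\|M^{-1}-I_r\|=O_P(\eta)$.

Scale $c$ so that $c^\top J^{-1}c=1$, and take $u=J^{-1}c$. By (4),
$$c\cdot(\hat\theta_t-\theta)=u\cdot G+O_P(\eta\sqrt{r/n})=u\cdot G+o_P(n^{-1/2}).$$
For this $u$ we have $s_u=\sigma_t$ and $t(1-s_u^2)=b_t^2$. Equations (12) and (13), with Step 4, prove the proposition. ∎

### Proof of Proposition 4

Apply (7) at time $s$ to the pair $(v_t,g_t)$. This gives $\sigma_t^2+b_t^2/t\le\sigma_s\sigma_t+b_sb_t/t$. By Cauchy–Schwarz,
$$\sigma_t^2+b_t^2/t\le\sigma_s^2+b_s^2/t\qquad\text{for all }s,t>0. \tag{15}$$
For $s<t$, put $x=\sigma_s^2-\sigma_t^2$ and $y=b_t^2-b_s^2$. Using (15) in both orders gives $sx\le y\le tx$, and hence $x,y\ge0$. From $s$ to $t$, the error changes by $(y/t_\varepsilon-x)/n$. This is nonpositive if $t\le t_\varepsilon$ and nonnegative if $s\ge t_\varepsilon$. ∎

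### Proof of Theorem 1

*Upper bounds.* By Lemma 2(a), every member of $\mathcal U$ satisfies Assumption A with $2\kappa$ in place of $\kappa$, and (4) remains valid. By (2) and (8), $\rho$ and $\omega_z^*$ vary over $\mathcal U$ by factors $1+o(1)$.

For (c), Propositions 2 and 3 apply with $a=1$, and (5) gives $\beta^2+s^2\le(1+2/N)\rho^2$.

For (a), use the time $\hat t$ of Proposition 7, whose proof below does not use this theorem. Condition on the samples and chains used to obtain $\tilde\theta$ and $\hat t$. By Proposition 3, each one-sided error exceeds $\varepsilon b_{\hat t}+zs$ with probability at most $\Phi(-z)+o(1)$. By (3),
$$\varepsilon b_{\hat t}+zs\le\omega_z(\hat t)+O_{z,\delta}(\rho/\sqrt N).$$
Proposition 4 gives $\omega_z^*\ge\min(z,1)\rho$. A sufficiently large constant $N$ therefore proves (a).

*A one-dimensional subfamily.* Let $(u,g)$ be a multiple of some $(v_t,g_t)$, and put $\psi=u\cdot T-g$. Suppose that $\mathcal E_P(g)\le\varepsilon^2$ and that $z_n^2=n\|\psi\|_P^2$ is bounded. By (2),
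$$u^\top J_{t_\varepsilon}u\le(z_n^2+1)/n. \tag{16}$$
Thus $\|u\|^2=O(\kappa/n_*)=o(\eta^2)$. The resolvent is a Markov operator preserving $P$, so $\operatorname{osc}g\le\|u\|$ and $\mathbb E_P\psi=0$. Extend $g$ to $\mathcal X$ without increasing its oscillation, and define
$$P_s\propto Pe^{s\psi},\qquad\theta_s=\theta+su,\qquad|s|\le s_0,$$
where $s_0<1$ is fixed. Since $D_\lambda(P\|p_\theta)=o(\varepsilon^2)$, Lemma 2(c) shows that all these pairs eventually belong to $\mathcal U$.

Because $\max|\psi|\to0$,
$$\log\frac{dP_s^n}{dP^n}=s\sum_i\psi(X^{(i)})-\frac{s^2z_n^2}2+o(1).$$
Along any subsequence on which $z_n\to\bar z$, the sum converges under $P^n$ to a centered normal law with variance $\bar z^2$. The experiments therefore converge to that of observing one normal variable with mean $s\bar z$ and variance $1$. Minimax lower bounds for that experiment carry over by the standard theory of limit experiments [23, Chapters 8 and 9].

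*Proof of (b).* Take the maximizer in (8), so that $z_n=z$ and $c\cdot u=\omega_z^*$. Let $s_0=1-\delta$. For any test between $s=-s_0$ and $s=s_0$, the larger of the two error probabilities is at least $\Phi(-s_0z)-o(1)$. Apply this to the test that compares $S$ with $c\cdot\theta$. Whenever the test errs, $S$ makes a one-sided error of at least $s_0\omega_z^*$.

*Lower bound in (c).* Fix $\Lambda>0$, take $t=t_\varepsilon$, and multiply $(v_t,g_t)$ by
$$\min\{\varepsilon t/b_t,\ \Lambda/(\sqrt n\sigma_t)\}.$$
Then $z_n\le\Lambda$. If the first term is the minimum, (5) gives $(c\cdot u)^2=(1+z_n^2)\rho^2$. Otherwise $z_n=\Lambda$ and $(c\cdot u)^2\ge\Lambda^2\rho^2$. In both cases, using (16) for the upper bound,
$$\frac{\Lambda^2}{1+\Lambda^2}(1+z_n^2)\le\frac{(c\cdot u)^2}{\rho^2}\le1+\Lambda^2 .$$
We may clip $S$ to the range of $c\cdot\theta_s$. Truncating the loss at $K\ge4(1+\Lambda^2)$ then has no effect.

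Donoho, Liu and MacGibbon [9] show that the minimax squared error for a unit-variance normal mean in $[-y,y]$ is at least $\frac45\,y^2/(1+y^2)$. The minimax squared error for $s$ in our limit experiment is thus at least $\frac45s_0^2/(1+\bar z^2)$. This also holds when $\bar z=0$. The risk is consequently at least $\frac45s_0^2\Lambda^2/(1+\Lambda^2)$. Let $s_0\to1$ and $\Lambda\to\infty$. ∎

### Proof of Proposition 5

(a) Let $p=p_{\theta_0}$ and $t=W/n$. Scale $(v_t,g_t)$ to a pair $(u,g)$ with
$$n\|u\cdot T-g\|_p^2+W\mathcal E_p(g)=1 .$$
Then $c\cdot u=\rho$ and $\operatorname{osc}g\le\|u\|=o(\eta)$. For fixed $\Lambda$, the problems
$$h_s=he^{-s(g-\mathbb E_pg)},\qquad\theta_s=\theta_0+su,\qquad|s|\le\Lambda,$$
eventually lie in $\mathcal V$. Their data laws are $p_s\propto pe^{s(u\cdot T-g)}$, and their oracle laws are $q_s\propto pe^{-sg}$. Both are within a factor $1+o(1)$ of $p$.

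The data carry Fisher information $n\operatorname{Var}_{p_s}(u\cdot T-g)$ about $s$. Given the past, a call $(j,x)$ carries information $\operatorname{Var}_{q_s}(g\mid x_{B_j})$. The scores of the calls are bounded martingale differences, and their number has finite mean, so these contributions add. By the work constraint and Lemma 2(a), the total information is at most $1+o(1)$.

The van Trees inequality [10] bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the information of the prior. The squared-cosine prior on $[-\Lambda,\Lambda]$ has information $\pi^2/\Lambda^2$. After clipping as before, the risk is at least $(1+\pi^2/\Lambda^2)^{-1}$. Let $\Lambda\to\infty$.

(b) Let $q'\propto h'e^{\theta_0\cdot T}$. Each chain starts from $p'\le e^\eta q'$, so at every step its law is at most $e^\eta q'\le e^{2\eta}p'$. The work is therefore at most $e^{2\eta}W$. Proposition 3 applies with $\beta=0$ and $N=1$. With Lemma 2(a), it gives variance $(2+o(1))\rho^2$.

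(c) The original oracle uses $Q\propto Pe^{(\theta_0-\theta)\cdot T}$, and the new one uses $p_{\theta_0}$. By the chain rule, the work constraint and $P\le e^\eta Q$, the divergence between the two transcripts is at most $e^\eta WD_\lambda(Q\|p_{\theta_0})$. Lemma 2(b) and data processing finish the proof. ∎

### Proof of Proposition 6

Write $x=(\alpha,y)$ with $\alpha\in\{0,1\}^d$ and $y\in\{0,1\}$, and let $T(x)=y$. Select $y$ with probability $1/2$ and each coordinate of $\alpha$ with probability $1/(2d)$. Let $\theta\in\{0,\theta_1\}$, where $\theta_1^2=\ell/(100W)$. Draw independent Bernoulli variables $\chi(\alpha)$ with mean $e^{-\theta}/\ell$, and put
$$h(\alpha,0)=1,\qquad h(\alpha,1)=\ell\,\chi(\alpha).$$
Below, "with high probability" means with probability that can be made arbitrarily close to one by increasing $C_0$.

*The information.* Let $\bar\chi$ be the average of $\chi$, and let $\hat\chi(A)$ be its Fourier coefficients on the cube. With high probability,
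$$\tfrac12\le\ell e^\theta\bar\chi\le2,\qquad\sum_{A\ne\emptyset}\frac d{|A|}\hat\chi(A)^2\le\frac9\ell. \tag{17}$$
The first claim follows from Chebyshev's inequality. In the second, the sets with $|A|\ge d/4$ contribute at most $4\bar\chi$ by Parseval's identity. The remaining sets contribute at most $(d/\ell)\Pr(\mathrm{Bin}(d,\frac12)<d/4)$ in expectation, so Markov's inequality applies.

Assume (17). Then each value of $y$ has probability at least $1/3$. For a function $g$, let $m_y$ be its conditional mean given $y$, and let $m'$ be the average of $g(\alpha,0)$ over $\{\chi=1\}$.

The updates of $y$ contribute at least
$$\frac1{4Z(\theta)}\sum_{\chi(\alpha)=1}\big(g(\alpha,1)-g(\alpha,0)\big)^2$$
to $\mathcal E(g)$. Hence $(m_1-m')^2=O(\ell)\mathcal E(g)$.

With $g_0=g(\cdot,0)$, the updates of $\alpha$ contribute at least $\frac16\sum_A(|A|/d)\,\hat g_0(A)^2$. Also $m'-m_0=\bar\chi^{-1}\sum_{A\ne\emptyset}\hat\chi(A)\hat g_0(A)$. Cauchy–Schwarz and (17) give $(m'-m_0)^2=O(\ell)\mathcal E(g)$.

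It follows that $\mathcal E(g)=\Omega((m_1-m_0)^2/\ell)$, while $\mathbb E(y-g)^2=\Omega((1-m_1+m_0)^2)$. Taking $g=y$ gives $H=\Omega(1/\ell)$. Minimizing in (2), and using $t_\varepsilon\le\ell$, gives $J_{t_\varepsilon}=\Omega(t_\varepsilon/\ell)$. Thus $\rho^2=O(\ell\varepsilon^2)$.

*The query bound.* Consider a planted experiment. Draw the data uniformly from $\{0,1\}^{d+1}$, draw $\chi$ as above, and then set $\chi(\alpha^{(i)})=1$ whenever $y^{(i)}=1$.

With high probability the $\alpha^{(i)}$ are distinct. On that event, the likelihood ratio of the true joint law of $\chi$ and the data to the planted law is $(2^{d+1}/Z(\theta))^n$. Under the planted law,
$$Z(\theta)/2^{d+1}=1+O_P\big(\sqrt{\ell/2^d}+n\ell/2^d\big).$$
For large $C_0$, the two experiments are therefore arbitrarily close in total variation.

In the planted experiment, the law of the data does not depend on $\theta$. Each evaluation of $h$ reveals at most one new Bernoulli variable. It adds at most $2e\theta_1^2/\ell$ to the divergence between the transcripts under $\theta=0$ and $\theta=\theta_1$. The total divergence is at most $2e/100$, so the total variation distance is below $0.17$.

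Under one of the two values of $\theta$, we thus have $|S-\theta|\ge\theta_1/2$ with probability above $0.41$. Return to the true experiment and discard the event that (17) fails. Some $\chi$ satisfying (17) must then have error probability at least $1/4$. Finally, $\theta_1^2=\Omega(\rho^2/(\varepsilon^2W))$. ∎

### Proof of Proposition 7

We first restrict the range of $t$. Let $C>1$. If $s\ge t=Ct_\varepsilon$, Proposition 4 and (15) give $b_t\le b_s$ and $\sigma_t\le\sigma_s+b_s/\sqrt t$. Hence
$$\omega_z(t)\le(1+z/\sqrt C)\,\omega_z(s).$$
If $s\le t=t_\varepsilon/C$, they give $\sigma_t\le\sigma_s$ and $b_t\le b_s+\sqrt t\,\sigma_s$. Hence
$$\omega_z(t)\le\big(1+1/(z\sqrt C)\big)\,\omega_z(s).$$
For a large constant $C$, restricting $t/t_\varepsilon$ to $[1/C,C]$ therefore loses a factor of at most $1+\delta/8$.

On this interval, Lemma 2(a) shows that changing $t$ by a factor $e^\xi$ changes $\omega_z(t)$ by $O_{z,C}(\sqrt\xi)\rho$. Since $\omega_z^*\ge\min(z,1)\rho$, a sufficiently fine fixed grid contains a point with $\omega_z(t)\le(1+\delta/4)\omega_z^*$.

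Now fix a grid point, condition on a pilot within $\eta$ of $\theta$, and use the notation from the proof of Proposition 3. By conditional independence and (11),
$$\mathbb E[(u\cdot\Delta_{i1})(u\cdot\Delta_{i2})]=s_u^2+o(1)$$
uniformly over $u^\top Ju=1$. The calculation in (14) applies both to $\hat J$ and to the average of $\Delta_{i1}\Delta_{i2}^\top$. After conjugation by $J^{-1/2}$, each has expected squared Frobenius deviation
$$O\big(\kappa r/(n'\tau)\big)=O(\kappa r/n_0)=o(1).$$
With Lemma 2(a), it follows that $c\cdot\hat v$ and $\hat\sigma^2$ estimate $c^\top J_t^{-1}c$ and $\sigma_t^2$ with error $o_P(c^\top J_t^{-1}c)$. Therefore
$$z\hat\sigma/\sqrt n+\varepsilon\hat b=\omega_z(t)+o_P(\rho)$$
at each of the finitely many grid points, which proves the accuracy claim. The expected number of updates is $O(n't_\varepsilon)=o(\varepsilon^{-2})$. ∎
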